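\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amsthm,amssymb,mathtools,braket,microtype}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\pauli}{\mathbf{P}}
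\newcommand{\skewpauli}{\mathbf{Y}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The fastest random Pauli rotation\\ and an exact Kazhdan constant for Clifford+$T$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small
We ask which probability distribution on Pauli rotations $e^{\ii\theta P/2}$
has the largest spectral gap over all representations of $\SU(\NN)$, $\NN=2^\nn$.
For every $\nn\ge4$ we show that the maximum is exactly $(\NN-8)/(4(\NN-1))$.
It is attained by a uniform axis~$P$ and a uniform odd multiple $\theta$ of $\pi/4$,
so that a step costs one $T$ gate, and it is twice the gap for a uniform continuous angle.
The underlying inequality holds in every unitary representation of the Clifford+$T$ group,
continuous or not, and gives the exact Kazhdan constant of this infinite group
with respect to these rotations.
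For orthogonal groups we find the maximal gap up to $\mathcal O(2^{-\nn})$.
The proof is elementary. It uses cubic polynomials over $\FF_2$ and finite Heisenberg groups.
}
\end{quote}

\section{Introduction}

A Pauli rotation on $\nn$ qubits is a unitary $e^{\ii\theta P/2}$ whose axis $P$ belongs to
$\pauli_\nn=\{\one_2,\sigma^x,\sigma^y,\sigma^z\}^{\otimes\nn}\setminus\{\one\}$.
Haah, Liu, and Tan~\cite{HLT} built approximate unitary designs by multiplying Pauli rotations
with uniformly random axes and angles.
The speed of such a walk, with step distribution $\nu$ on $\SU(\NN)$ where $\NN=2^\nn$,
is measured by its spectral gap
\begin{equation}
  \Delta(\nu)=1-\sup_\rho\,\norm*{\E_{U\sim\nu}\rho(U)-\E_{U\sim\SU(\NN)}\rho(U)} .
\end{equation}
Here $\rho$ runs over all finite dimensional continuous unitary representations,
and the norm is the operator norm.
A uniform angle is convenient because averaging over it gives a projector.
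In this paper we ask whether it is also the best choice.
It is not: the best angles are those of the $T$ gate.

\begin{theorem}\label{thm:main}
Let $\nn\ge4$. Let $\nu_T$ be the uniform distribution on the finite set
\begin{equation}
  \mathcal T=\bigl\{e^{\ii\theta P/2}\;:\;P\in\pauli_\nn,\ \ \theta=\tfrac\pi4,\tfrac{3\pi}4,\dots,\tfrac{15\pi}4\bigr\}.
\end{equation}
Then
\begin{equation}
  \Delta(\nu_T)=\frac{\NN-8}{4(\NN-1)} .
\end{equation}
Every distribution $\nu$ on Pauli rotations, with any joint law of $P$ and $\theta$,
has $\Delta(\nu)\le\Delta(\nu_T)$.
Equality requires that $\theta$ be almost surely an odd multiple of $\pi/4$.
\end{theorem}

The set $\mathcal T$ generates a countable dense subgroup $\Gamma\subset\SU(\NN)$,
which up to global phases is the group of Clifford+$T$ circuits.
The gap turns out to be a property of $\Gamma$ as an abstract group.
Recall that the Kazhdan constant $\kappa(\Gamma,\mathcal T)$ is the infimum of
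$\max_{U\in\mathcal T}\norm{\rho(U)v-v}$ over all unit vectors $v$
in all unitary representations $\rho$ of the discrete group $\Gamma$
that have no nonzero invariant vector~\cite{BHV}.
These representations may be infinite dimensional.

\begin{theorem}\label{thm:kazhdan}
For every $\nn\ge4$,
\begin{equation}
  \kappa(\Gamma,\mathcal T)=\sqrt{\frac{\NN-8}{2(\NN-1)}} .
\end{equation}
\end{theorem}

\begin{corollary}\label{thm:design}
Let $\nn\ge4$, $t\ge1$, and $0<\eps<1$.
A product of $k$ independent samples from $\nu_T$ is an $\eps$-approximate unitary $t$-design
in diamond norm whenever
\begin{equation}
  k\ge\frac{4(\NN-1)}{\NN-8}\Bigl(\nn t\log2+\log\frac1\eps\Bigr).
\end{equation}
Up to a global phase, the product is implemented exactly by $k$ $T$ gates and
$\mathcal O(k\nn)$ Clifford gates, in depth $\mathcal O(k\log\nn)$ with all-to-all connectivity.
\end{corollary}

A counterpart of Theorem~\ref{thm:main} for $\SO(\NN)$, sharp up to $\mathcal O(1/\NN)$,
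is proved in Section~\ref{sec:orthogonal}.

\subsection{Previous spectral gap bounds}

Throughout the paper $\nn\ge4$, and we put
\begin{equation}
  \gamma=\frac{\NN-8}{8(\NN-1)} .
\end{equation}

For uniform axes and uniform continuous angles, \cite{HLT} proved a gap of at least $1/(4t)$
in the $t$-th moment, that is, in the representation $(U\otimes\bar U)^{\otimes t}$.
Baer and Haah~\cite{BH} raised this to $1/16$ in all representations.
Dong and Fan~\cite{DF} then found the exact values:
$\gamma$ on $\SU(\NN)$, and $\NN(\NN-3)/(8(\NN^2-1))$ in every moment $t\ge4$.
Our gap is $2\gamma$.
The lower bounds in~\cite{BH,DF} start from the gap of the continuous walk on one qubit,
computed in~\cite[Corollary~4.2]{HLT}.
This starting point is not available for Theorem~\ref{thm:kazhdan},
because the one-qubit Clifford+$T$ group is virtually free and has Kazhdan constant zero.

Discrete angles appear in~\cite[Appendix~A]{HLT}, where the number of angles grows with $t$.
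They also appear in~\cite{BH,DF}, for rotations $e^{\ii m\pi P/4}$.
In our convention those angles are multiples of $\pi/2$,
and that walk stays in the finite Clifford group.

It was already known that Clifford+$T$ walks have \emph{some} gap.
For fixed $\nn$ this is a case of the theorem of Bourgain and Gamburd~\cite{BG}.
Anshu, Balasubramanian, Haferkamp, Harrow, and Tan~\cite{ABHHT} used~\cite{BH}
to obtain a Clifford+$T$ generating set whose gap is bounded below independently of $\nn$.
Neither result determines the gap.
The exact gaps that we know of for other finite universal gate sets come from
Ramanujan bounds for automorphic forms, as in~\cite{LPS,PS}.

Similarly, $\kappa(\Gamma,\mathcal T)>0$, which is property~(T),
can be deduced from the arithmetic description of Clifford+$T$ circuits~\cite{GS}
and Kazhdan's theorem on lattices of higher rank.
That argument gives no value.
Exact Kazhdan constants of infinite discrete groups are rare;
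the examples known to us are the $\tilde A_2$ groups of
Cartwright, M{\l}otkowski, and Steger~\cite{CMS}.

\subsection{Implications}

\paragraph{Designs of a given order.}
The walk $\nu_T$ has gap at least $2\gamma$ in every moment.
For each $t\ge4$, no distribution on Pauli rotations has a $t$-th moment gap larger than
$2\gamma+(\NN+2)/(\NN^2-1)$; see Remark~\ref{rem:moments}.
We do not determine the exact optimum for an individual moment.

\paragraph{Few angles.}
With a uniform axis, taking $\theta$ uniformly among \emph{all} multiples of $\pi/4$
gives exactly the gap $\gamma$ of the continuous walk.
For $\nn\ge5$, taking only $\theta=\pm\pi/4$ gives the gap
$(1-2^{-1/2})\NN^2/(2(\NN^2-1))$ in every moment $t\ge1$.
Both statements are proved in Appendix~\ref{sec:angles}.

\paragraph{Random Clifford circuits with $T$ gates.}
Circuits that alternate uniformly random Clifford unitaries with a non-Clifford gate
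were analyzed as designs in~\cite{HMHEGR}.
If the circuit has $k$ $T$ gates, its distance from Haar averaging in operator norm,
maximized over representations of $\SU(\NN)$, is exactly $(1-2\gamma)^k$.
Thus each $T$ gate contracts every moment by a factor of at most $3/4+\mathcal O(1/\NN)$.
See Appendix~\ref{sec:doped}, where the phase convention is specified.

\subsection{Overview of the argument}

The upper bound on the gap comes from one Clifford-invariant vector in $\bigwedge^8\CC^\NN$.
It is the slowest mode of the continuous walk found in~\cite{DF}.

For the lower bound, we group the axes into maximal commuting sets $L$.
The $\pi/4$ rotations about the axes in $L$ generate a finite abelian group.
Their joint eigenvalues, as functions of the axis, are polynomials of degree at most three.
A nonzero cubic polynomial is nonzero on an eighth of its domain,
so every nontrivial character is detected by many axes.
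This Reed--Muller bound was used in~\cite[\S3.2]{DF} to refine the continuous gap,
and the connection between $T$ gates and Reed--Muller codes is older; see, e.g.,~\cite{AM}.

It remains to control the trivial character, with projector $K_L$.
Our main estimate is that $\E_LK_L\preceq8/(\NN+1)$ away from the invariant vectors.
We prove it by bounding the variation of $L\mapsto K_Lv$ between neighboring sets $L$ in two ways,
in the spirit of Garland's method~\cite{Garland}.
Expansion of the graph on these sets gives a lower bound.
For the upper bound, neighboring sets come in triples that differ on a single qubit.
Pauli gates on that qubit, controlled by quadratic functions of the other qubits,
generate a finite Heisenberg group.
This finite group takes over the role that $\SU(2)$ plays for continuous angles.

\section{The Clifford+$T$ group and Lagrangian subspaces}

Put $\zeta=e^{\ii\pi/8}$ and $R_P=e^{\ii\pi P/8}$.
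Then $\mathcal T$ consists of the odd powers of the $R_P$, and
\begin{equation}
  \Gamma=\langle R_P:P\in\pauli_\nn\rangle,\qquad
  \Cl=\langle R_P^2:P\in\pauli_\nn\rangle .
\end{equation}
The group $\Cl$ is finite and equals the Clifford group up to global phases.

\begin{lemma}\label{thm:sign}
There is a homomorphism $\sgn:\Gamma\to\{\pm1\}$ with $\sgn(R_P)=-1$ for all $P$.
Its kernel is dense in $\SU(\NN)$.
\end{lemma}

\begin{proof}
The matrix $\zeta^{-1}R_P$ has entries in $\mathbb Q(\zeta^2)$, a field that does not contain $\zeta$.
Hence no word of odd length in the $R_P^{\pm1}$ is the identity, and $\sgn$ is well defined.
If $P$ and $Q$ anticommute, then $R_P$ and $R_Q$ lie in a copy of $\SU(2)$,
where they are rotations by $\pi/4$ about perpendicular axes.
No proper closed subgroup of $\SU(2)$ contains two such rotations.
So the closure of $\Gamma$ contains every Pauli rotation and equals $\SU(\NN)$.
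As $\SU(\NN)$ is connected, a subgroup of index two in $\Gamma$ is dense as well.
\end{proof}

Let $\rho$ be any unitary representation of $\Gamma$.
Since $R_P^{16}=\one$, we can write $\rho(R_P)=\zeta^{J_P}$,
where the eigenvalues of $J_P$ are read in $\ZZ_{16}$.
The average of $\zeta^{mj}$ over odd $m\in\ZZ_{16}$ is $1$ for $j=0$, $-1$ for $j=8$, and $0$ otherwise.
Therefore
\begin{equation}\label{eq:defect}
  D:=\one-\E_{U\sim\nu_T}\rho(U)=\E_{P\in\pauli_\nn}\psi(J_P),
  \qquad
  \psi(j)=\begin{cases}0&(j=0),\\2&(j=8),\\1&(\text{otherwise}).\end{cases}
\end{equation}
The function $\psi$ is even, so replacing $P$ by $-P$ does not change $\psi(J_P)$.

We identify Pauli operators up to phase with vectors in the symplectic space $\FF_2^{2\nn}$,
on which conjugation by $\Cl$ induces the full symplectic group.
A subspace is \emph{isotropic} if its Pauli operators commute,
and \emph{Lagrangian} if it is isotropic of dimension $\nn$.
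The symplectic group is transitive on the isotropic subspaces of each dimension.
In particular, all elements of $\pauli_\nn$ lie in equally many Lagrangians,
and so do all pairs of distinct commuting elements.

The letter $L$ will denote a Lagrangian, and $W$ an isotropic subspace of dimension $\nn-1$.
Each $L$ contains $\NN-1$ subspaces $W$, and each $W$ lies in exactly three Lagrangians.
Write $L\sim L'$ if $\dim(L\cap L')=\nn-1$.
This defines the symplectic dual polar graph over $\FF_2$.
Its adjacency eigenvalues are $2^{\nn-j+1}-2^j-1$ for $j=0,\dots,\nn$,
and the largest is simple~\cite[Theorem~9.4.3]{BCN}.
So the degree is $2\NN-2$ and the second eigenvalue is $\NN-3$.
Consequently, any vectors $x_L$ in a Hilbert space satisfy
\begin{equation}\label{eq:poincare}
  \E_{L\sim L'}\norm{x_L-x_{L'}}^2
  \ge\frac{\NN+1}{\NN-1}\Bigl(\E_L\norm{x_L}^2-\norm[\big]{\E_Lx_L}^2\Bigr).
\end{equation}
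All averages over subspaces and edges are uniform.

\section{Commuting Pauli rotations}

For $z\in\FF_2^\nn$, let $Z^z\ket x=(-1)^{z\cdot x}\ket x$ and $R_z=e^{\ii\pi Z^z/8}$.
We allow $z=0$, so that $R_0=\zeta\one$.
We identify a diagonal matrix with the function of $x\in\FF_2^\nn$ on its diagonal,
and regard $h\cdot x$ as an integer in $\{0,1\}$.
Since $\one-Z^h=2(h\cdot x)$, expanding $Z^z\prod_j(\one-Z^{h_j})$ gives
\begin{equation}\label{eq:cube}
  \prod_{I\subseteq\{1,\dots,k\}}\bigl(R_{z+\sum_{j\in I}h_j}\bigr)^{(-1)^{\abs I}}
  =\exp\Bigl(\ii\pi\,2^{k-3}\,(-1)^{z\cdot x}\prod_{j=1}^k(h_j\cdot x)\Bigr)
\end{equation}
for all $z,h_1,\dots,h_k\in\FF_2^\nn$. The right-hand side equals
\begin{equation}\label{eq:cases}
  \one\quad(k=4),\qquad
  (-1)^{(h_1\cdot x)(h_2\cdot x)(h_3\cdot x)}\quad(k=3),\qquad
  \ii^{(h_1\cdot x)(h_2\cdot x)}\quad(k=2,\ z=0).
\end{equation}
Taking $k=4$, $z=0$, and linearly independent $h_j$ shows that $\zeta\one\in\Gamma$.

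\begin{definition}
For an isotropic subspace $V$, let $G_V\subset\Gamma$ be the finite abelian group generated by
$\zeta\one$ and the $R_P$ with $P\in V$.
For a Lagrangian $L$, let $\Sigma_L$ be the group generated by the reflections
$\one-2\prod_{j=1}^3\frac12(\one\pm P_j)$, with $P_j\in L$ and arbitrary signs.
In a representation of $\Gamma$, let $K_V$ and $S_L$ be the orthogonal projectors
onto the vectors fixed by $G_V$ and by $\Sigma_L$, respectively.
\end{definition}

These definitions are covariant under conjugation by $\Cl$.
So, when we study a single $L$, we may take $L=\{Z^z\}$.
Then $\Sigma_L$ consists of the matrices $(-1)^{c(x)}$,
where $c$ is a polynomial over $\FF_2$ of degree at most three.
By~\eqref{eq:cases} we have $\Sigma_L\subseteq G_L$, and hence $K_L\preceq S_L$.

For $g:\FF_2^m\to\ZZ_{16}$, put $\partial_hg(z)=g(z)-g(z+h)$.
We say that $g$ has \emph{degree at most $d$} if
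$\partial_{h_1}\cdots\partial_{h_{d+1}}g=0$ for all $h_1,\dots,h_{d+1}$.
The following is the usual Reed--Muller distance bound, together with a consequence of it.

\begin{lemma}\label{thm:support}
A nonzero function $g:\FF_2^m\to\ZZ_{16}$ of degree at most $d$ is nonzero at $2^{m-d}$ or more points.
It vanishes identically on at most $2^{d-1}$ linear hyperplanes.
\end{lemma}

\begin{proof}
The first claim is clear for constant $g$.
Otherwise some $\partial_hg$ is nonzero and has degree at most $d-1$.
Its support is at most twice as large as that of $g$, so the claim follows by induction on $d$.

The function $g$ vanishes on the kernel of a linear form $a$
exactly when $a=1$ on the support of $g$.
Suppose there are such forms, and that they span a space of dimension $k$.
The support of $g$ then satisfies $k$ independent affine equations, so $k\le d$.
All these forms equal $1$ at a fixed point of the support, so there are at most $2^{k-1}$ of them.
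\end{proof}

\begin{lemma}\label{thm:cubic}
Let $L=\{Z^z\}$, let $\chi$ be a character of $G_L$,
and define $g:\FF_2^\nn\to\ZZ_{16}$ by $\chi(R_z)=\zeta^{g(z)}$.
\begin{enumerate}
\item[(i)] The function $g$ has degree at most $3$, and $2g$ has degree at most $2$.
\item[(ii)] If $\chi$ is trivial on $\Sigma_L$, then $g$ has degree at most $2$.
\item[(iii)] If $\chi$ is nontrivial, then $\sum_{z\in\FF_2^\nn}\psi(g(z))\ge\NN/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value of $\chi$ on the left-hand side of~\eqref{eq:cube} is
$\zeta^{\partial_{h_1}\cdots\partial_{h_k}g(z)}$.
For $k=4$ that product is the identity.
For $k=3$ it lies in $\Sigma_L$ and squares to the identity.
This proves (i) and (ii).

For (iii), apply Lemma~\ref{thm:support}.
If $2g\ne0$, at least $\NN/4$ points have $g(z)\notin\{0,8\}$, and each contributes~$1$.
If $2g=0$ but $g\ne0$, at least $\NN/8$ points have $g(z)=8$, and each contributes~$2$.
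\end{proof}

\section{The special case of the eighth exterior power}

Since $\NN\ge16$, the representation $\rho_8$ of $\SU(\NN)$ on $\bigwedge^8\CC^\NN$
is irreducible and nontrivial.
The next vector is taken from Dong and Fan~\cite[\S3.3]{DF},
who credit Zhang with an earlier eigenvector in this representation.
We include the verification because we need its response to each individual rotation.

\begin{lemma}\label{thm:vector}
There is a unit vector $\varpi\in\bigwedge^8\CC^\NN$, fixed by $\Cl$, such that
for all $P\in\pauli_\nn$ and all real $\theta$,
\begin{equation}\label{eq:vector}
  \langle\varpi,\rho_8(e^{\ii\theta P/2})\varpi\rangle=1-\gamma(1-\cos4\theta).
\end{equation}
\end{lemma}

\begin{proof}
Order the eight points of $\FF_2^3$, and let $\varpi$ be the normalization of
\begin{equation}
  \sum_{\phi:\FF_2^3\to\FF_2^\nn\text{ affine}}\ \bigwedge_{u\in\FF_2^3}\ket{\phi(u)} .
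\end{equation}
Only injective maps contribute, and every affine bijection of $\FF_2^3$ is an even permutation.
So the sum is a combination of the basis vectors $\bigwedge_{x\in B}\ket x$,
one for each three-dimensional affine subspace $B\subset\FF_2^\nn$,
with coefficients of the same nonzero modulus.

Before antisymmetrization the sum is $(\sum_{c\in\mathcal C}\ket c)^{\otimes\nn}$,
where $\mathcal C$ is the code of affine functions on $\FF_2^3$.
This code is linear and self-dual, and its weights are divisible by four.
These three properties give invariance under the eighth tensor powers of
CNOT, Hadamard, and Phase gates, respectively.
Each $R_P^2$ is a product of such gates times an eighth root of unity, so $\Cl$ fixes $\varpi$.

It therefore suffices to prove~\eqref{eq:vector} for $P=\pm Z^z$.
The rotation fixes the basis vector of $B$ unless $z\cdot x$ is constant on $B$,
in which case it multiplies that vector by $e^{\pm4\ii\theta}$.
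The fraction of subspaces $B$ on which $z\cdot x$ is constant is $(\NN/8-1)/(\NN-1)=\gamma$,
and the two signs occur equally often.
\end{proof}

\begin{corollary}\label{thm:upper}
Any distribution $\nu$ on Pauli rotations satisfies
$\Delta(\nu)\le\gamma\,\E(1-\cos4\theta)\le2\gamma$.
\end{corollary}

\begin{proof}
The Haar average of $\rho_8$ is zero. Average~\eqref{eq:vector} over $\nu$.
\end{proof}

\begin{remark}\label{rem:moments}
The representation $\rho_8$ does not occur in any moment $(U\otimes\bar U)^{\otimes t}$.
For $t\ge4$, that moment contains a $\Cl$-fixed unit vector, orthogonal to the invariants,
for which~\eqref{eq:vector} holds with $\NN(\NN-3)/(8(\NN^2-1))$ in place of $\gamma$;
see~\cite[Proposition~3.19]{BH} and~\cite[\S3.3]{DF}.
So the $t$-th moment gap of any distribution on Pauli rotations is at most
$\NN(\NN-3)/(4(\NN^2-1))=2\gamma+(\NN+2)/(\NN^2-1)$.
\end{remark}

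\section{A spectral gap bound by finite Heisenberg groups}

\begin{theorem}\label{thm:defect}
Let $\nn\ge4$, and let $\rho$ be a unitary representation of the discrete group $\Gamma$
with no nonzero invariant vector. Then
\begin{equation}
  \E_LK_L\preceq\frac8{\NN+1}\,\one
  \qquad\text{and}\qquad
  D\succeq2\gamma\,\one .
\end{equation}
\end{theorem}

\begin{proof}
Put $A=\E_LK_L$. For $W\subset L$, define
\begin{equation}\label{eq:omega}
  \Omega_{W,L}=2K_W(\one-S_L)+4K_W(S_L-K_L).
\end{equation}
The three projectors here commute, being averages over subgroups of $G_L$.
A uniform edge $L\sim L'$ is obtained by choosing a uniform $W$ and two of the three Lagrangians containing it.
Apply~\eqref{eq:poincare} to $x_L=K_Lv$,
followed by Lemmas~\ref{thm:local} and~\ref{thm:count} below:
\begin{equation}
  \frac{\NN+1}{\NN-1}\langle v,(A-A^2)v\rangle
  \le\E_{L\sim L'}\norm{K_Lv-K_{L'}v}^2
  \le\E_L\E_{W\subset L}\langle v,\Omega_{W,L}v\rangle
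  \le\frac8{\NN-1}\langle v,(\one-A)v\rangle .
\end{equation}
Thus $(\one-A)\bigl(8\cdot\one-(\NN+1)A\bigr)\succeq0$.
Since $0\preceq A\preceq\one$, the spectrum of $A$ lies in $[0,8/(\NN+1)]\cup\{1\}$.
If the isolated point $1$ were in the spectrum, it would have an eigenvector.
That vector would be fixed by every $K_L$, hence by $\Gamma$.
This proves the first claim.

For the second, split the space into eigenspaces of the central operator $\rho(\zeta\one)$, and write
\begin{equation}
  D=\frac1{\NN-1}\,\E_L\sum_{P\in L\setminus\{0\}}\psi(J_P).
\end{equation}
On the eigenspace of a character of $G_L$, the inner sum equals $\sum_{z\ne0}\psi(g(z))$
in the notation of Lemma~\ref{thm:cubic}.

Where $\rho(\zeta\one)\ne\one$, every character that occurs has $g(0)\ne0$ and so is nontrivial.
By Lemma~\ref{thm:cubic}(iii) the inner sum is at least $\NN/4-2$.
Hence $D\succeq\frac{\NN/4-2}{\NN-1}\one=2\gamma\one$.

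Where $\rho(\zeta\one)=\one$, we have $\psi(g(0))=0$,
so the inner sum is at least $\frac\NN4(\one-K_L)$. By the first claim,
\begin{equation}
  D\succeq\frac\NN{4(\NN-1)}(\one-A)\succeq\frac{\NN(\NN-7)}{4(\NN^2-1)}\,\one
  \succeq\frac{(\NN-8)(\NN+1)}{4(\NN^2-1)}\,\one=2\gamma\one .\qedhere
\end{equation}
\end{proof}

The two lemmas hold in every unitary representation of $\Gamma$.

\begin{lemma}\label{thm:local}
Let $L_1,L_2,L_3$ be the Lagrangians containing $W$. For every vector $v$,
\begin{equation}\label{eq:local}
  \sum_{i<j}\norm{K_{L_i}v-K_{L_j}v}^2\le\sum_{i=1}^3\langle v,\Omega_{W,L_i}v\rangle .
\end{equation}
\end{lemma}

\begin{proof}
After conjugating by $\Cl$, we may assume that $W$ consists of the diagonal Pauli operators
on the first $\nn-1$ qubits.
Then $L_i$ is spanned by $W$ and the operator $\sigma_i$ on the last qubit,
where $(\sigma_1,\sigma_2,\sigma_3)=(\sigma^x,\sigma^y,\sigma^z)$.
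Let $w\in\FF_2^{\nn-1}$ label the basis states of the first $\nn-1$ qubits.
Every element of $G_{L_i}$ is block diagonal in $w$,
so it commutes with every diagonal matrix that depends only on $w$.

Neither side of~\eqref{eq:local} changes if $v$ is replaced by $K_Wv$.
We therefore work on the range of $K_W$, and abbreviate $K_i=K_{L_i}$ and $S_i=S_{L_i}$.
By~\eqref{eq:cases}, the following matrices lie in $G_W$ and act trivially on this range:
\begin{equation}\label{eq:trivial}
  (-1)^{c(w)}\quad(\deg c\le3),\qquad\qquad
  \ii^{m(w)}\quad(m\text{ a monomial with }\deg m\le2).
\end{equation}

Let $\mathcal Q$ be the space of polynomials $\FF_2^{\nn-1}\to\FF_2$ of degree at most two.
For $q\in\mathcal Q$, define the controlled Pauli gate
\begin{equation}
  C_i(q)=\sum_w\ket w\!\bra w\otimes\sigma_i^{q(w)} .
\end{equation}
The map $q\mapsto C_i(q)$ is a homomorphism.
A cubic polynomial in $(w,x_\nn)$ has the form $c(w)+x_\nn q(w)$,
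so $\Sigma_{L_i}$ consists of the matrices $(-1)^{c(w)}C_i(q)$.
Hence $S_i=\E_{q\in\mathcal Q}\rho(C_i(q))$ on the range of $K_W$. For $i\ne j$ we have
\begin{equation}\label{eq:heisenberg}
  C_i(q)C_j(q')=(-1)^{q(w)q'(w)}\,C_j(q')C_i(q).
\end{equation}
In particular, the matrices $(-1)^{qq'}$ lie in $\Gamma$.
They commute with one another and with each $G_{L_i}$,
so it suffices to prove~\eqref{eq:local} on each of their joint eigenspaces.
On such a space $\rho((-1)^{qq'})=(-1)^{\beta(q,q')}$ for a bilinear form $\beta$ on $\mathcal Q$.
The form is alternating, because $(-1)^{qq}=(-1)^q$ acts trivially by~\eqref{eq:trivial}.

(\emph{Case $\beta\ne0$})
The radical of a nonzero alternating form has codimension at least two.
Let $i\ne j$.
If $q'$ is outside the radical, then by~\eqref{eq:heisenberg} the operator $\rho(C_j(q'))$
anticommutes with some $\rho(C_i(q))$, and so $S_i\rho(C_j(q'))S_i=0$.
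Averaging over $q'$ gives $\norm{S_iS_jS_i}\le1/4$.
Therefore $\norm{K_iK_j}\le\norm{S_iS_j}\le1/2$.
The sum $M=K_1+K_2+K_3$ has the same norm as the block Gram matrix $(K_iK_j)_{i,j}$,
and that norm is at most $1+\frac12+\frac12=2$. Thus
\begin{equation}
  \sum_{i<j}(K_i-K_j)^2=M(3\cdot\one-M)\preceq2\sum_i(\one-K_i)\preceq\sum_i\Omega_{W,L_i}.
\end{equation}

(\emph{Case $\beta=0$})
Now $S_1,S_2,S_3$ commute.
For a monomial $m\in\mathcal Q$, the product $C_1(m)C_2(m)C_3(m)=\ii^{m(w)}$
acts trivially by~\eqref{eq:trivial}.
Monomials span $\mathcal Q$, so a vector fixed by two of the $S_i$ is fixed by the third.
With $S_0=S_1S_2S_3$, it follows that the three projectors $S_i-S_0$ are mutually orthogonal.

Write $v-K_iv=a_i+b_i$, where $a_i=(\one-S_i)v$ and $b_i=(S_i-K_i)v$ are orthogonal. Then
\begin{equation}\label{eq:variance}
  \sum_{i<j}\norm{K_iv-K_jv}^2
  =3\sum_i\bigl(\norm{a_i}^2+\norm{b_i}^2\bigr)-\norm[\Big]{\sum_i(a_i+b_i)}^2 .
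\end{equation}
Applying $\one-S_0$ to the last sum gives $a+b$, where $a=\sum_ia_i$ and $b=\sum_i(S_i-S_0)b_i$.
The operator $\sum_i(\one-S_i)$ has spectrum in $\{0,2,3\}$, so $\norm a^2\ge2\sum_i\norm{a_i}^2$.
The summands of $b$ are orthogonal, so $\norm b^2\le\sum_i\norm{b_i}^2$. Hence
\begin{equation}
  \norm[\Big]{\sum_i(a_i+b_i)}^2\ge\norm{a+b}^2\ge\tfrac12\norm a^2-\norm b^2
  \ge\sum_i\bigl(\norm{a_i}^2-\norm{b_i}^2\bigr).
\end{equation}
So~\eqref{eq:variance} is at most $\sum_i(2\norm{a_i}^2+4\norm{b_i}^2)$,
which is the right-hand side of~\eqref{eq:local}.
\end{proof}

\begin{lemma}\label{thm:count}
For every Lagrangian $L$, we have $\sum_{W\subset L}\Omega_{W,L}\preceq8(\one-K_L)$.
\end{lemma}

\begin{proof}
Consider the eigenspace of a character $\chi$ of $G_L$, with $g$ as in Lemma~\ref{thm:cubic}.
If $\chi$ is trivial, both sides vanish.
Otherwise $g\ne0$, and $\Omega_{W,L}$ is zero unless $g$ vanishes on the hyperplane $W$.
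We count these hyperplanes by Lemmas~\ref{thm:support} and~\ref{thm:cubic}.
If $\chi$ is nontrivial on $\Sigma_L$, there are at most four, and each contributes~$2$.
If $\chi$ is trivial on $\Sigma_L$, then $g$ has degree at most two,
so there are at most two, and each contributes~$4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{thm:upper} gives $\Delta(\nu)\le2\gamma$ for every $\nu$,
with equality only if $\cos4\theta=-1$ almost surely.

For the lower bound, let $\rho$ be a nontrivial irreducible representation of $\SU(\NN)$.
By Lemma~\ref{thm:sign}, no nonzero vector is fixed by the kernel of $\sgn$.
So neither $\rho|_\Gamma$ nor $\rho|_\Gamma\otimes\sgn$ has a nonzero invariant vector.
Since $\sgn=-1$ on $\mathcal T$, Theorem~\ref{thm:defect} applied to these two representations gives
\begin{equation}
  \pm\E_{U\sim\nu_T}\rho(U)\preceq(1-2\gamma)\one .
\end{equation}
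Hence $\Delta(\nu_T)\ge2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kazhdan}]
For a unit vector $v$ in a representation without invariant vectors, Theorem~\ref{thm:defect} gives
$\E_{U\sim\nu_T}\norm{\rho(U)v-v}^2=2\langle v,Dv\rangle\ge4\gamma$.
Conversely, $\rho_8|_\Gamma$ has no nonzero invariant vector because $\Gamma$ is dense.
By Lemma~\ref{thm:vector}, $\norm{\rho_8(U)\varpi-\varpi}^2=4\gamma$ for every $U\in\mathcal T$.
So $\kappa(\Gamma,\mathcal T)=2\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{thm:design}]
After $k$ steps, the $t$-fold channel of the walk is within $(1-2\gamma)^k\le e^{-2\gamma k}$
of the Haar channel in the $2\to2$ norm.
The diamond norm is at most $2^{\nn t}$ times this norm,
as in the proof of~\cite[Corollary~1.2]{HLT}.
By~\cite[Proposition~3.5 and Corollary~3.6]{HLT}, a Pauli rotation is a one-qubit rotation by the same angle,
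conjugated by $\mathcal O(\nn)$ Clifford gates of depth $\mathcal O(\log\nn)$.
For an odd multiple of $\pi/4$, the one-qubit rotation is a single $T$ gate
up to Clifford gates and a phase.
\end{proof}

\section{Orthogonal groups}\label{sec:orthogonal}

Let $\skewpauli_\nn\subset\pauli_\nn$ be the set of Pauli operators with an odd number of factors $\sigma^y$.
Rotations about these axes are real, and $\ii\skewpauli_\nn$ is a basis of $\mathfrak{so}(\NN)$~\cite[\S6.1]{HLT}.
Define $\Delta_\SO$ in the same way as $\Delta$, with $\SO(\NN)$ in place of $\SU(\NN)$.
Here we obtain the optimum only up to $\mathcal O(1/\NN)$, for which a shorter argument suffices.
It uses the spectrum of the commutation graph, as does~\cite[\S3.1]{DF}.

\begin{theorem}
Let $\nn\ge5$, and let $\nu_T'$ be uniform on the elements of $\mathcal T$ with axis in $\skewpauli_\nn$. Then
\begin{equation}
  \frac14-\frac8{\NN+2}\le\Delta_\SO(\nu'_T)\le\sup_\nu\Delta_\SO(\nu)\le\frac{\NN-8}{4(\NN-1)},
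\end{equation}
where $\nu$ ranges over all distributions on Pauli rotations with axis in $\skewpauli_\nn$.
\end{theorem}

For comparison, the walk with uniform continuous angles has gap $\gamma$ on $\SO(\NN)$~\cite{DF}.

\begin{proof}
The upper bound follows from Lemma~\ref{thm:vector},
since $\bigwedge^8\CC^\NN$ has no nonzero $\SO(\NN)$-invariant vector.
For the lower bound, let $\Gamma'$ be generated by the $R_P$ with $P\in\skewpauli_\nn$.
In any unitary representation of $\Gamma'$, put $D'=\E_{P\in\skewpauli_\nn}\psi(J_P)$.

(Step 1: commuting axes)
The parity of the number of factors $\sigma^y$ is additive on commuting Pauli operators.
So a Lagrangian that meets $\skewpauli_\nn$ meets it in an affine hyperplane of $\NN/2$ elements.
In this proof $L$ ranges over such Lagrangians.
Let $D_L$ be the average of $\psi(J_P)$ over $L\cap\skewpauli_\nn$, so that $\E_LD_L=D'$.
A character of the group generated by these $R_P$ extends to $G_L$.
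The degree bounds in Lemma~\ref{thm:cubic}(i) persist on the affine hyperplane,
so the proof of Lemma~\ref{thm:cubic}(iii) shows that every nonzero eigenvalue of $D_L$ is at least $1/4$.
Thus $D_L^2\succeq D_L/4$.

(Step 2: sampling the axes)
Given $P\in\skewpauli_\nn$, choose $L\ni P$ and then $Q\in L\cap\skewpauli_\nn$, both uniformly.
Of the $\NN^2/2$ Pauli operators commuting with $P$, exactly half are in $\skewpauli_\nn$,
since multiplication by $P$ flips the parity.
So the transition matrix from $P$ to $Q$ is
\begin{equation}
  \frac2\NN\,\one+\Bigl(1-\frac2\NN\Bigr)\frac{\mathcal A}{\NN^2/4-1},
\end{equation}
where $\mathcal A$ is the adjacency matrix of the commutation graph on $\skewpauli_\nn$.
On functions of mean zero, $2(\mathcal A+\one)$ agrees with the matrix of commutation signs.
The latter is a submatrix of a Hadamard matrix of order $\NN^2$, so its norm is at most $\NN$.
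Hence $\mathcal A\preceq(\NN/2-1)\one$ on these functions,
and the second eigenvalue of the transition matrix is at most $4/(\NN+2)$.

(Step 3: the gap)
Apply Step 2 to the vectors $\psi(J_P)v$, and use Step 1 and $\psi^2\le2\psi$:
\begin{equation}
  \tfrac14\langle v,D'v\rangle\le\E_L\norm{D_Lv}^2
  \le\norm{D'v}^2+\frac4{\NN+2}\E_P\norm{\psi(J_P)v}^2
  \le\norm{D'v}^2+\frac8{\NN+2}\langle v,D'v\rangle .
\end{equation}
So the nonzero spectrum of $D'$ is at least $1/4-8/(\NN+2)$.
Every element of $\skewpauli_\nn$ anticommutes with another one,
so the proof of Lemma~\ref{thm:sign} shows that $\Gamma'\cap\ker\sgn$ is dense in $\SO(\NN)$.
We conclude as in the proof of Theorem~\ref{thm:main}, using $\rho$ and $\rho\otimes\sgn$.
\end{proof}

\appendix

\section{Other discrete angles}\label{sec:angles}

In this appendix the axis is uniform in $\pauli_\nn$ and independent of the angle.

\begin{proposition}
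Let $\nn\ge4$, and let $\theta$ be uniform in a closed subgroup of $\mathbb R/4\pi\ZZ$ that contains $\pi/4$.
Then the gap on $\SU(\NN)$ is exactly $\gamma$.
\end{proposition}

For the whole circle, this recovers the value in~\cite[Theorem~3.1]{DF}.

\begin{proof}
For each $P$, the average over $\theta$ is a projector $\Pi_P$ whose range is fixed by $R_P$.
So $\one-\Pi_P\succeq\psi(J_P)/2$.
In a nontrivial irreducible representation, Theorem~\ref{thm:defect} then gives
$0\preceq\E_P\Pi_P\preceq(1-\gamma)\one$.
The shift $\theta\mapsto\theta+\pi/4$ shows that $\E\cos4\theta=0$,
so Corollary~\ref{thm:upper} gives the matching upper bound on the gap.
\end{proof}

\begin{proposition}
Let $\nn\ge5$, and let $\theta=\pm\pi/4$ with equal probability.
For every $t\ge1$, the gap in the representation $\tau(U)=(U\otimes\bar U)^{\otimes t}$ is exactly
\begin{equation}
  \delta=\Bigl(1-\frac1{\sqrt2}\Bigr)\frac{\NN^2}{2(\NN^2-1)} .
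\end{equation}
\end{proposition}

\begin{proof}
Since $\tau$ ignores phases, the operators $\tau(\ii P)=\ii^{J_P}$, together with the identity,
form a representation of $\FF_2^{2\nn}$.
They commute with each one-axis average $\cos(\pi J_Q/8)$,
so we may treat their joint eigenspaces separately.

On the eigenspace of a nontrivial character, $\NN^2/2$ axes have $J_P\equiv2\pmod4$,
and their averages have norm $1/\sqrt2$ there.
So the moment operator has norm at most $1-\delta$ on this eigenspace.
On the eigenspace of the trivial character, $J_P\equiv0\pmod4$ for all $P$,
and $\cos(\pi J_P/8)=\one-\psi(J_P)$.
By Theorem~\ref{thm:main} the gap there is at least $2\gamma$, which exceeds $\delta$ when $\NN\ge32$.

Finally, $\tau$ contains the adjoint representation,
in which every nonidentity Pauli operator is an eigenvector with eigenvalue $1-\delta$.
\end{proof}

\section{Random Clifford circuits with $T$ gates}\label{sec:doped}

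We normalize the $T$ gate on the first qubit to have determinant one: $T=e^{-\ii\pi\sigma^z_1/8}$.

\begin{proposition}
Let $\nn\ge4$ and $k\ge1$, and let $C_0,\dots,C_k$ be independent and uniform in $\Cl$. Then
\begin{equation}
  \sup_\rho\,\norm*{\E\rho(C_kTC_{k-1}\cdots TC_0)-\E_{U\sim\SU(\NN)}\rho(U)}
  =\Bigl(\frac{3\NN+4}{4(\NN-1)}\Bigr)^k ,
\end{equation}
where $\rho$ ranges over the finite dimensional continuous unitary representations of $\SU(\NN)$.
\end{proposition}

\begin{proof}
Let $\rho$ be irreducible and nontrivial, and let $\Pi$ project onto its $\Cl$-fixed vectors.
The circuit average is $(\Pi\rho(T)\Pi)^k$.
Every element of $\mathcal T$ lies in the double coset $\Cl\,T\,\Cl$,
so $\Pi\rho(T)\Pi=\Pi(\one-D)\Pi$.
This operator is hermitian, and its norm is at most $1-2\gamma=(3\NN+4)/(4(\NN-1))$
by Theorem~\ref{thm:main}.
The vector $\varpi$ attains this value.
\end{proof}

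\begin{thebibliography}{HMH+23}
\small

\bibitem[ABH+26]{ABHHT}
A.~Anshu, S.~Balasubramanian, J.~Haferkamp, A.~W.~Harrow, and X.~Tan.
Depth-1 expanders on the unitary group and applications. arXiv:2609.01605.

\bibitem[AM19]{AM}
M.~Amy and M.~Mosca. T-count optimization and Reed--Muller codes.
\emph{IEEE Trans. Inform. Theory} 65 (2019).

\bibitem[BCN89]{BCN}
A.~E.~Brouwer, A.~M.~Cohen, and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem[BG12]{BG}
J.~Bourgain and A.~Gamburd. A spectral gap theorem in $SU(d)$.
\emph{J. Eur. Math. Soc.} 14 (2012).

\bibitem[BH26]{BH}
T.~Baer and J.~Haah. Random unitary circuits with constant spectral gap. arXiv:2607.20919.

\bibitem[BHV08]{BHV}
B.~Bekka, P.~de~la~Harpe, and A.~Valette. \emph{Kazhdan's Property (T)}.
Cambridge University Press, 2008.

\bibitem[CMS94]{CMS}
D.~I.~Cartwright, W.~M{\l}otkowski, and T.~Steger. Property (T) and $\tilde A_2$ groups.
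\emph{Ann. Inst. Fourier} 44 (1994).

\bibitem[DF26]{DF}
Z.~Dong and X.~Fan. Spectral gaps and slow modes of Pauli rotations and random quantum circuits.
arXiv:2609.40164.

\bibitem[Gar73]{Garland}
H.~Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups.
\emph{Ann. of Math.} 97 (1973).

\bibitem[GS13]{GS}
B.~Giles and P.~Selinger. Exact synthesis of multiqubit Clifford+$T$ circuits.
\emph{Phys. Rev. A} 87, 032332 (2013).

\bibitem[HLT24]{HLT}
J.~Haah, Y.~Liu, and X.~Tan. Efficient approximate unitary designs from random Pauli rotations.
arXiv:2402.05239.

\bibitem[HMH+23]{HMHEGR}
J.~Haferkamp, F.~Montealegre-Mora, M.~Heinrich, J.~Eisert, D.~Gross, and I.~Roth.
Efficient unitary designs with a system-size independent number of non-Clifford gates.
\emph{Commun. Math. Phys.} 397 (2023).

\bibitem[LPS86]{LPS}
A.~Lubotzky, R.~Phillips, and P.~Sarnak. Hecke operators and distributing points on the sphere~I.
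\emph{Comm. Pure Appl. Math.} 39 (1986).

\bibitem[PS18]{PS}
O.~Parzanchevski and P.~Sarnak. Super-Golden-Gates for $PU(2)$. \emph{Adv. Math.} 327 (2018).

\end{thebibliography}
\end{document}
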